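# Star-Free Languages Have Positive Margin under the Subsequence Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kontorovich showed that the finitely supported hyperplanes of the subsequence kernel define exactly the piecewise testable languages. We prove that the same kernel separates every star-free language with positive margin, once all hyperplanes of finite norm are admitted. The result persists when a subsequence of length $j$ is discounted by $\lambda^j$, and $\lambda=1/2$ is a sharp threshold. The largest class of regular languages that have positive margin and that is closed under inverse morphisms is the piecewise testable class for $\lambda\le 1/2$, and the star-free class for $1/2<\lambda\le 1$. We also determine the order of the margin in the original theorem. Over a fixed alphabet with at least two letters, a piecewise testable language with $n$ states has a finitely supported separator of margin $2^{-O(n)}$, and this is optimal up to the constant in the exponent.

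**Keywords:** regular language, star-free, piecewise testable, kernel, margin, approximate degree

## 1 Introduction

One way to learn a language $L\subset\mathcal A^*$ from labeled strings is to map the strings into a Hilbert space and compute a maximum-margin hyperplane. Two questions then arise. For which targets $L$ does the margin stay bounded away from zero as the sample grows? And how large is it?

Kontorovich [10] proposed this approach with the embedding that records which subsequences occur in a string. His main theorem says that a language is defined by a finitely supported hyperplane iff it is piecewise testable. Kontorovich, Cortes and Mohri [11, 12] gave a different proof, which builds a decision list and uses Higman's lemma to show that the list is finite. We know of no valid earlier margin bound that is singly exponential in the number of states (see Remark 5.6).

Later work reached other languages by changing the embedding. Cortes, Kontorovich and Mohri [7] studied rational kernels. Kontorovich and Nadler [13] separated all regular languages with a kernel that counts automata, which they evaluate approximately. Hayashi and Kamigaito [8] use a finite set of features tailored to each of several subregular classes.

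Here we keep the subsequence kernel and strengthen the theorem of [10] in two ways.

* **Every star-free language has positive margin** (Thm. 4.3). This includes the dot-depth one languages, which [10] proposed to reach with a new kernel, and the entire hierarchy above them. Among classes of regular languages closed under inverse morphisms, no larger one is possible. For the discounted kernels we find the exact discount at which this class shrinks to the piecewise testable languages (Thm. 4.4).
* **Piecewise testable languages with $n$ states have worst-case margin $2^{-\Theta(n)}$**, and finitely supported hyperplanes achieve it (Thm. 5.5).

By the theorem of [10], the first result requires hyperplanes of infinite support. We obtain them from a vector of small norm whose score grows exponentially with the number of letter changes in a string. This growth pays for evaluating a low-degree polynomial on pieces of the string. The polynomials come from the quantum query algorithms of Aaronson, Grier and Schaeffer [1] and of Buhrman, Cleve, de Wolf and Zalka [6]. Polynomials of low degree and low weight are a familiar tool in learning theory [9]. The work here is to realize them with subsequence features, which have no direct access to positions or to adjacency.

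Sect. 2 develops a calculus of weight vectors, and Sect. 3 turns it into a criterion for positive margin. We apply the criterion to star-free languages in Sect. 4 and to piecewise testable languages in Sect. 5. Sections 6 and 7 contain a summary and open questions.

On notation: $u\sqsubseteq x$ means that $u$ is a subsequence of $x$, $\varepsilon$ is the empty word, and $[\![\cdot]\!]\in\{0,1\}$ is a truth value. A *run* is a maximal block of equal letters, and $r(x)$ is the number of runs of $x$. We put $\chi_L=1$ on $L$ and $\chi_L=-1$ off $L$. Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm.

## 2 Weight Vectors as Operators

### 2.1 Preliminaries

Let $m=|\mathcal A|$ and $\varphi_u(x)=[\![u\sqsubseteq x]\!]$. The *score* of $w\in\mathbb R^{\mathcal A^*}$ on $x$ is the finite sum
$$w[x]=\langle w,\boldsymbol\varphi(x)\rangle=\sum_{u\sqsubseteq x}w_u .$$
For $0<\lambda\le1$, the discounted subsequence kernel and the associated norm on weight vectors are
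$$K_\lambda(x,y)=\sum_u\lambda^{|u|}\varphi_u(x)\varphi_u(y),\qquad \|w\|_\lambda^2=\sum_u\lambda^{-|u|}w_u^2 .$$
The kernel of [10] is $K_1$, and a related discount appears in [15]. Derryberry's quadratic-time recurrence [10, Sect. 4.3] computes $K_\lambda$ after the right side of equation (18) there is multiplied by $\lambda$.

A *separator* for $L$ is a vector $w$ with $\chi_L(x)\,w[x]\ge1$ for all $x\in\mathcal A^*$. Its margin is $1/\|w\|_\lambda$. The *margin* $\rho_\lambda(L)$ is the supremum of the margins of the separators for $L$. By weak compactness of balls, it is also the infimum of the hard-margin SVM margins over all finite samples labeled by $L$.

A language is linearly separable in the sense of [10] iff it has a finitely supported separator. Indeed, a finitely supported $w$ takes finitely many scores, so one can lower $w_\varepsilon$ slightly and rescale.

Weights are recovered from scores by Björner's formula for the Möbius function of the subsequence order [4]. We include a short proof.

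**Lemma 2.1.** *For a set $I$ of runs of $u$, let $u_I$ be $u$ with one letter deleted from each run in $I$. Then $w_u=\sum_I(-1)^{|I|}\,w[u_I]$.*

*Proof.* We show $\sum_I(-1)^{|I|}[\![v\sqsubseteq u_I]\!]=[\![v=u]\!]$ by induction on $r(u)$. The case $u=\varepsilon$ is clear. Let $u=a^ju'$ with first run $a^j$. For any $z$, the difference $[\![v\sqsubseteq a^jz]\!]-[\![v\sqsubseteq a^{j-1}z]\!]$ vanishes unless $v=a^jv'$, and then it equals $[\![v'\sqsubseteq z]\!]-[\![av'\sqsubseteq z]\!]$. The signed sum over the words $z=u'_{I'}$ is then $[\![v'=u']\!]-[\![av'=u']\!]=[\![v=u]\!]$. □

We regard $w$ as the formal series $\sum_uw_u\,u$, multiply series by concatenation, and write $1$ for the series $\varepsilon$. A *polynomial* is a series of finite support. Infinite sums of series are required to converge absolutely in each coordinate.

If $u\sqsubseteq x$, let $\mathrm{pre}_u(x)$ be the shortest prefix of $x$ that has $u$ as a subsequence, and let $x/u$ be the remaining suffix. A series acts on functions $F:\mathcal A^*\to\mathbb R$ by
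$$(wF)(x)=\sum_{u\sqsubseteq x}w_u\,F(x/u).$$
Since $x/(uv)=(x/u)/v$, we have $(ww')F=w(w'F)$. The score of $w$ is its action on the constant function $1$.

### 2.2 A fast-growing score of small norm

Unless stated otherwise, we assume $m\ge2$ and $1/2<\lambda\le1$. Fix $\kappa$ with $\lambda^{-1/2}<\kappa<\sqrt2$, and note that $\kappa>1$. Let $w^{(n)}$ be the part of $w$ supported on words of length $n$, and put
$$\|w\|_*=\sum_{n\ge0}\kappa^n\|w^{(n)}\| .$$
Then $\|w\|_\lambda\le\|w\|_*$. This norm is submultiplicative, because $\|v^{(i)}w^{(j)}\|=\|v^{(i)}\|\,\|w^{(j)}\|$.

Let $U$ be the set of words of length $\ell$ with at most two distinct letters. Define
$$\beta=2^{1-\ell},\qquad E=\beta\sum_{u\in U}u,\qquad D(x)=\sum_{i\ge0}E^i[x].$$
As $|U|\le m^22^\ell$, we have $\|E\|_*\le2m(\kappa/\sqrt2)^\ell$. We fix $\ell$ so that $\|E\|_*\le1/2$. The function $D$ is finite, is at least $1$, is monotone under $\sqsubseteq$, and satisfies $ED=D-1$. Put $R=m^2\ell$ and $\gamma=2^{-1/R}$.

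**Lemma 2.2.** *(i) If $r(z)\ge jR$, then $E^j[z]\ge1$. (ii) For all words $y,z$, we have $D(y)\le2\gamma^{r(z)}D(zy)$.*

*Proof.* If $r(z)\ge R$, then $z$ has at least $m(m-1)\ell$ adjacent pairs of distinct letters. Some factor $ab$ with $a\ne b$ therefore occurs at least $\ell$ times. These occurrences are disjoint, so all $2^\ell$ words of $\{a,b\}^\ell$ are subsequences of $z$. Hence $(EF)(zy)\ge2F(y)$ whenever $F$ is the score of a nonnegative series.

A word $z$ with $r(z)\ge jR$, $j\ge 1$, splits into $j$ factors with at least $R$ runs each, so $(E^jF)(zy)\ge2^jF(y)$. For $j=0$ this is monotonicity. Taking $F=1$ gives (i). Taking $F=D$ and $j=\lfloor r(z)/R\rfloor$ gives (ii), since $E^jD\le D$. □

We measure errors relative to $D$, by the operator norm
$$\|w\|_D=\sup\bigl\{|(wF)(x)|/D(x):\ x\in\mathcal A^*,\ |F|\le D\bigr\}.$$
It is submultiplicative and is finite on polynomials. Moreover $\|E\|_D\le1$ and $|w[x]|\le\|w\|_DD(x)$. Lemma 2.1 then gives
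$$|w_u|\le2^{|u|}D(u)\,\|w\|_D. \tag{1}$$

### 2.3 Tame series

We combine the two norms as in the real interpolation method [3]. For $0<\theta<1$, the *cost* of $w$ is
$$N_\theta(w)=\inf\sum_j\|p_j\|_*^\theta\,\|p_j\|_D^{1-\theta},$$
where the infimum is over countable decompositions $w=\sum_jp_j$ into series with both norms finite.

By (1) and $|p_u|\le\|p\|_*$, each coordinate satisfies $|p_u|\le 2^{|u|}D(u)\|p\|_*^\theta\|p\|_D^{1-\theta}$. So a family of series with summable costs is summable, and $N_\theta$ is countably subadditive. Multiplying decompositions shows that $N_\theta$ is submultiplicative. Also
$$N_\theta(E)\le2^{-\theta}. \tag{2}$$
Call $w$ *tame* if $N_\theta(w)<\infty$ for all sufficiently small $\theta>0$. The tame series form an algebra that contains the polynomials.

**Lemma 2.3.** *If $N_\theta(w)<H$ and $0<\delta\le1$, there is a series $p$ with $\|w-p\|_D\le\delta$ and $\|p\|_*\le(H/\delta)^{1/\theta}$.*

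*Proof.* Take a decomposition of cost less than $H$ and put $t=(H/\delta)^{1/\theta}$. Let $p$ be the sum of the $p_j$ with $\|p_j\|_*\le t\|p_j\|_D$. The norms $\|p_j\|_*$ of these terms sum to at most $t^{1-\theta}H=t\delta$. The norms $\|p_j\|_D$ of the other terms sum to at most $t^{-\theta}H=\delta$. □

**Lemma 2.4.** *Let $f_0,f_1,\dots$ be series such that $\|f_j\|_D\le2\gamma^j$ and $N_\theta(f_j)<H^{j+1}$ for all $j$, for some $\theta$ and some $H\ge1$. Then $f=\sum_jf_j$ is tame.*

*Proof.* The sum converges by (1). The partial sum $f_0+\dots+f_n$ has cost less than $(2H)^{n+1}$. Lemma 2.3 with $\delta=\gamma^n$ gives $p_n$ with $\|f-p_n\|_D=O(\gamma^n)$ and $\|p_n\|_*\le G^{n+1}$, where $G=(2H/\gamma)^{1/\theta}$. The decomposition $f=p_0+\sum_n(p_{n+1}-p_n)$ yields
$$N_\tau(f)=O\Bigl(\sum_n(G^\tau\gamma^{1-\tau})^n\Bigr),$$
which is finite for all small $\tau>0$. □

The next lemma lets subsequence features detect which of several letters comes first. Its formula is in the spirit of the rational expressions for the Möbius function in [5].

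**Lemma 2.5.** *For $a\in\mathcal B\subset\mathcal A$ there is a tame series $J_{\mathcal B,a}$ such that*
$$(J_{\mathcal B,a}F)(x)=\begin{cases}F(y),&x=zay\text{ with }z\in(\mathcal A\setminus\mathcal B)^*,\\0,&x\text{ has no such factorization.}\end{cases}$$

We call these series *jumps*, and write $J_{\mathcal B}=\sum_{a\in\mathcal B}J_{\mathcal B,a}$. The score of $1-J_{\mathcal B}$ is the indicator of $(\mathcal A\setminus\mathcal B)^*$.

*Proof.* We use induction on $|\mathcal B|$, starting from $J_{\{a\},a}=a$. For $|\mathcal B|\ge2$, let $Y=J_{\mathcal B\setminus\{a\}}$ and define
$$X=\sum_{j\ge0}(aY)^ja,\qquad J_{\mathcal B,a}=(1-Y)X .$$
At each $x$, the series $(aY)^ja$ either returns $0$ or evaluates $F$ after deleting a prefix with at least $2j+1$ runs. So $\|(aY)^ja\|_D\le2\gamma^j$ by Lemma 2.2. Its cost grows at most exponentially in $j$, since $Y$ is tame. By Lemma 2.4, $X$ is tame, and hence so is $J_{\mathcal B,a}$.

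To check the action, put $G=XF$, so that $G=a(F+YG)$.

* If $x$ has no letter of $\mathcal B$, then $G(x)=(YG)(x)=0$.
* If $x=zby$ with $z\in(\mathcal A\setminus\mathcal B)^*$ and $b\in\mathcal B\setminus\{a\}$, then $(YG)(x)=G(y)$. This equals $G(x)$, because $zb$ contains no $a$.
* If $x=zay$ with $z\in(\mathcal A\setminus\mathcal B)^*$, then $G(x)=F(y)+(YG)(y)=F(y)+(YG)(x)$.

In each case $(G-YG)(x)$ has the required value. □

## 3 General Separation Strategy

An *$i$-parse* of $x$ is a tuple $(u_1,\dots,u_i)\in U^i$ with $u_1\cdots u_i\sqsubseteq x$. It cuts $x$ into pieces $x_1\cdots x_{i+1}$, where $x_1\cdots x_j=\mathrm{pre}_{u_1\cdots u_j}(x)$ for $j\le i$. If each $i$-parse has weight $\beta^i$, the total weight of all parses of $x$ is $D(x)$. Our plan is to give every parse the sign $\chi_L(x)$ by a linear combination of terms, each of which inspects only a few pieces.

A *test* for a language $Z$ is a pair of series $E_Z,T_Z$ with
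$$(E_ZF)(x)=\beta\sum_{u\in U,\ u\sqsubseteq x}[\![\mathrm{pre}_u(x)\in Z]\!]\,F(x/u),\qquad T_Z[x]=[\![x\in Z]\!].$$
Write $N_\theta(Z)=\max\{N_\theta(E_Z),N_\theta(T_Z)\}$. Consider finite sums
$$P_i(x_1,\dots,x_{i+1})=\sum_\tau c_\tau\prod_{j\in I_\tau}[\![x_j\in Z_{\tau,j}]\!], \tag{3}$$
where $I_\tau\subset\{1,\dots,i+1\}$ and each $Z_{\tau,j}$ has a test. The *price* of such an expression is
$$\mathrm{price}(P_i)=\sum_\tau|c_\tau|\prod_{j\in I_\tau}2N_\theta(Z_{\tau,j}).$$

**Theorem 3.1.** *Suppose that for each $i\ge0$ an expression (3) satisfies $\chi_L(x_1\cdots x_{i+1})P_i(x_1,\dots,x_{i+1})\ge1$ for all words $x_1,\dots,x_{i+1}$. If $\sum_i2^{-\theta i}\,\mathrm{price}(P_i)<H$, then $L$ has a separator $w$ with $\|w\|_*\le2(2H)^{1/\theta}$.*

*Proof.* To the term $\tau$ of $P_i$ associate the series $c_\tau X_1\cdots X_{i+1}$, defined as follows. For $j\le i$, the factor $X_j$ is $E_{Z_{\tau,j}}$ if $j\in I_\tau$, and $E$ otherwise. The factor $X_{i+1}$ is $T_{Z_{\tau,i+1}}$ if $i+1\in I_\tau$, and $1$ otherwise. Let $W_i$ be the sum of these series. By the definition of a test,
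$$W_i[x]=\sum_{i\text{-parses of }x}\beta^iP_i(x_1,\dots,x_{i+1}).$$
The product for $\tau$ has at least $i-|I_\tau|$ factors $E$, so (2) gives $N_\theta(W_i)\le2^{-\theta i}\,\mathrm{price}(P_i)$.

Thus $W=\sum_iW_i$ has cost less than $H$ and satisfies $\chi_L(x)W[x]\ge D(x)$. Apply Lemma 2.3 with $\delta=1/2$. The resulting $p$ satisfies $\chi_L(x)p[x]\ge D(x)/2\ge1/2$, so we may take $w=2p$. □

Two elementary facts will bound the prices. Let $\Omega$ be a finite set with a base point $o$. A function $P$ on $\Omega^n$ has *degree at most $t$* if it is a sum of functions that each depend on at most $t$ coordinates. Eliminating the indicators $[\![y_j=o]\!]$ gives
$$P(y)=\sum_{|I|\le t}\ \sum_{g\in(\Omega\setminus\{o\})^I}c_{I,g}\prod_{j\in I}[\![y_j=g_j]\!],\qquad|c_{I,g}|\le2^{|I|}\max|P|. \tag{4}$$
The bound holds because $c_{I,g}$ is the alternating sum of $P$ over the points that equal $g$ on a subset of $I$ and $o$ elsewhere. Second, for $\Lambda\ge1$ and $0<\delta\le1$, the binomial theorem gives
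$$\sum_{s\le t}\binom ns\Lambda^s\le(\Lambda/\delta)^t(1+\delta)^n. \tag{5}$$

## 4 Star-Free Languages

### 4.1 Definitions

A language is *star-free* if it is built from finite languages by Boolean operations and concatenation. It is *piecewise testable* if, for some $k$, membership depends only on the set of subsequences of length at most $k$. For example, $(\mathsf{ab})^*$ and $\mathsf a\{\mathsf a,\mathsf b\}^*$ are star-free but not piecewise testable. Both classes are closed under inverse morphisms [16].

A finite monoid is *aperiodic* if there is an $\omega\ge1$ with $g^{\omega+1}=g^\omega$ for all $g$. By Schützenberger's theorem [17], the star-free languages are those recognized by finite aperiodic monoids. Let $L$ be regular, and choose $e\ge1$ so that all $e$-th powers in its syntactic monoid are idempotent. By Simon's theorem [18, 16], $L$ is piecewise testable iff this monoid satisfies
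$$(gh)^eg=(gh)^e=h(gh)^e. \tag{6}$$

Aaronson, Grier and Schaeffer [1] showed that every star-free language has quantum query complexity $\tilde O(\sqrt n)$. The acceptance probability of a $T$-query algorithm has degree at most $2T$ [2]. We need only the following consequence.

**Theorem 4.1** ([1, 2]). *If $L'\subset\Omega^*$ is star-free, there are functions on $\Omega^n$ of degree $o(n)$ that are everywhere within $1/3$ of the indicator of $L'$.*

### 4.2 Star-Free Languages Have Positive Margin

**Lemma 4.2.** *Let $\eta:\mathcal A^*\to M$ be a morphism into a finite aperiodic monoid, and let $g\in M$. Then $Z=\eta^{-1}(g)$ has a test consisting of tame series.*

*Proof.* Call a nonempty word *clipped* if its last run has length one. A clipped word is uniquely of the form
$$c_0\,(c_0^{i_1}c_1)\,(c_1^{i_2}c_2)\cdots(c_{s-1}^{i_s}c_s),$$
with consecutive $c$'s distinct and all exponents nonnegative. Its *shape*, of order $s$, consists of $c_0,\dots,c_s$ and the exponents capped at $\omega$. The shape determines the image under $\eta$.

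The jump $S_b=J_{\mathcal A,b}$ deletes an initial letter $b$. For $b\ne c$ put
$$Q_{b,j,c}=S_b^jS_c\quad(0\le j<\omega),\qquad Q_{b,\omega,c}=S_b^\omega J_{\mathcal A\setminus\{b\},c}.$$
Thus $Q_{b,j,c}$ deletes a prefix $b^ic$ with $\min(i,\omega)=j$. For a shape $\sigma$, let $Q_\sigma$ be $S_{c_0}$ followed by the corresponding $s$ factors of this kind. It deletes the prefix of shape $\sigma$ if there is one, and returns $0$ otherwise.

We claim that $Q_\Sigma=\sum_{\sigma\in\Sigma}Q_\sigma$ is tame for every set $\Sigma$ of shapes. Let $f_s$ be the part of this sum of order $s$. A word has at most one clipped prefix with $s+1$ runs, so $\|f_s\|_D\le2\gamma^s$ by Lemma 2.2. Also $f_s$ is a sum of at most $(m(\omega+1))^{s+1}$ products, each of at most $(\omega+1)(s+1)$ jumps. There are only finitely many jumps, so for a suitable $\theta$ the cost of $f_s$ grows at most exponentially. Lemma 2.4 proves the claim.

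For $a\in\mathcal A$ and $h\in M$, let $V_{a,h}=Q_\Sigma$, where $\Sigma$ consists of the shapes of the words in $(\mathcal A\setminus\{a\})^*a$ with image $h$. Then $(V_{a,h}F)(x)$ equals $F(x/a)$ if $a\sqsubseteq x$ and $\eta(\mathrm{pre}_a(x))=h$, and is $0$ otherwise. We may therefore take
$$E_Z=\beta\sum_{a_1\cdots a_\ell\in U}\ \sum_{h_1\cdots h_\ell=g}V_{a_1,h_1}\cdots V_{a_\ell,h_\ell}.$$

Next put $Y_{b,j}=S_b^j(1-J_{\mathcal A})$ for $j<\omega$, and $Y_{b,\omega}=S_b^\omega(1-J_{\mathcal A\setminus\{b\}})$. The score of $Y_{b,j}$ is the indicator of $\{b^i:\min(i,\omega)=j\}$. Every nonempty word is uniquely of the form $zb^i$, with $z$ clipped and ending in $b$. Let $\Sigma(b,j)$ be the set of shapes of the clipped words $z$ that end in $b$ and satisfy $\eta(zb^j)=g$. We may take
$$T_Z=[\![g=\eta(\varepsilon)]\!](1-J_{\mathcal A})+\sum_{b\in\mathcal A}\sum_{j=0}^\omega Q_{\Sigma(b,j)}Y_{b,j}.$$
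Both $E_Z$ and $T_Z$ are finite sums of products of tame series. □

We can now prove the main result.

**Theorem 4.3.** *If $L$ is star-free and $1/2<\lambda\le1$, then $\rho_\lambda(L)>0$.*

*Proof.* We may assume $m\ge2$, since a unary star-free language is also star-free over two letters, and a separator can be restricted to a subalphabet.

Write $L=\eta^{-1}(M_0)$, where $\eta:\mathcal A^*\to M$ is a morphism, $M$ is finite and aperiodic, and $M_0\subset M$. By Lemma 4.2 there are $\theta$ and $\Lambda\ge1$ with $N_\theta(\eta^{-1}(g))\le\Lambda$ for all $g\in M$.

The words over the alphabet $M$ whose product lies in $M_0$ form a language recognized by $M$, hence a star-free language. Let $A_n$ be its approximant from Thm. 4.1, of degree $t(n)=o(n)$. Put
$$P_i(x_1,\dots,x_{i+1})=6A_{i+1}\bigl(\eta(x_1),\dots,\eta(x_{i+1})\bigr)-3.$$
Then $1\le\chi_L(x_1\cdots x_{i+1})P_i\le5$. Expanding by (4) puts $P_i$ in the form (3), with
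$$\mathrm{price}(P_i)\le5\sum_{s\le t(i+1)}\binom{i+1}{s}(4|M|\Lambda)^s.$$
By (5) with $1+\delta=2^{\theta/2}$, this is at most $2^{\theta i/2+o(i)}$. Thm. 3.1 gives a separator with $\|w\|_\lambda\le\|w\|_*<\infty$. □

### 4.3 Further Characterization

Both the class of languages and the range of $\lambda$ in Thm. 4.3 are best possible, in the following sense.

**Theorem 4.4.** *Let $L\subset\mathcal A^*$ be regular and $0<\lambda\le1$. Consider the property that $\rho_\lambda(\psi^{-1}(L))>0$ for every finite alphabet $\mathcal A'$ and every morphism $\psi:\mathcal A'^*\to\mathcal A^*$.*

*(i) For $\lambda>1/2$, the property holds iff $L$ is star-free.*

*(ii) For $\lambda\le1/2$, the property holds iff $L$ is piecewise testable.*

*Proof.* Both classes are closed under inverse morphisms. So sufficiency in (i) is Thm. 4.3. In (ii) it follows from the existence of finitely supported separators ([10, 12], or Lemma 5.3 below with $c=1$).

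For necessity, suppose that $L$ is outside the stated class. We find a morphism $\psi$ on $\{\mathsf{a,b,c,d}\}^*$ and words $y_n\sqsubseteq y'_n$ over $\{\mathsf{a,b}\}$ such that, for each positive multiple $n$ of $e$, exactly one of $\mathsf cy_n\mathsf d$ and $\mathsf cy'_n\mathsf d$ lies in $\psi^{-1}(L)$. Let $\Delta_n$ be the set of subsequences of $y_n'$ that are not subsequences of $y_n$.

In case (i), some $g$ in the syntactic monoid has $g^e\ne g^{e+1}$. Let $\psi(\mathsf a)$ represent $g$, let $\psi(\mathsf b)=\varepsilon$, and let $\psi(\mathsf c),\psi(\mathsf d)$ be a context that distinguishes the two powers. Take $y_n=\mathsf a^n$ and $y'_n=\mathsf a^{n+1}$, so that $\Delta_n=\{\mathsf a^{n+1}\}$.

In case (ii), one of the identities (6) fails for some $g,h$. Let $\psi(\mathsf a),\psi(\mathsf b)$ represent them, and again let $\psi(\mathsf c),\psi(\mathsf d)$ be a distinguishing context. Take $y_n=(\mathsf{ab})^n$, and accordingly $y'_n=y_n\mathsf a$ or $y'_n=\mathsf by_n$. Every proper prefix of a subsequence of $y_n\mathsf a$ is a subsequence of $y_n$. So $\Delta_n$ is prefix-free in the first case, and symmetrically suffix-free in the second. Kraft's inequality gives $\sum_{z\in\Delta_n}2^{-|z|}\le1$.

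In both (i) and (ii), then, $\sum_{z\in\Delta_n}\lambda^{|z|}\le1$, and all words of $\Delta_n$ are longer than $n$. The feature vectors of $\mathsf cy_n\mathsf d$ and $\mathsf cy'_n\mathsf d$ differ exactly at the words $z$, $\mathsf cz$, $z\mathsf d$ and $\mathsf cz\mathsf d$ with $z\in\Delta_n$. By Cauchy–Schwarz, a separator $w$ for $\psi^{-1}(L)$ satisfies
$$2\le\bigl|w[\mathsf cy'_n\mathsf d]-w[\mathsf cy_n\mathsf d]\bigr|\le2\Bigl(\sum_{|u|>n}\lambda^{-|u|}w_u^2\Bigr)^{1/2}$$
for arbitrarily large $n$. Hence $\|w\|_\lambda=\infty$. □

## 5 Piecewise Testable Languages

### 5.1 Acyclic Automata

A deterministic automaton is *acyclic* if its only cycles are self-loops. Its *depth* is the largest number of state changes in a computation. The minimal automaton of a piecewise testable language is acyclic [18].

The *trace* of a word from a state $q$ is the sequence of letters at which the state changes. The trace leads from $q$ to the same state as the word does. For a trace $\pi$ from $q$, let $Z(q,\pi)$ be the set of words with that trace. Let $\mathcal B(q)$ be the set of letters that leave $q$.

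**Lemma 5.1.** *There are $\theta$ and $\Lambda\ge1$, depending only on $m$ and $\lambda$, such that every $Z=Z(q,\pi)$ has a test with $N_\theta(Z)\le\Lambda^{|\pi|+1}$.*

*Proof.* Choose $\theta$ and $\Lambda_0\ge1$ so that every jump has cost at most $\Lambda_0$. Let $\pi=b_1\cdots b_s$ visit the states $q=q_1,\dots,q_{s+1}$. Take
$$T_Z=J_{\mathcal B(q_1),b_1}\cdots J_{\mathcal B(q_s),b_s}\,(1-J_{\mathcal B(q_{s+1})}).$$
Its cost is at most $\Lambda_0^s(1+m\Lambda_0)$.

For $E_Z$, fix $u\in U$ and run the automaton from $q$ while matching $u$ greedily. If the current state is $q'$ and the next unmatched letter of $u$ is $a$, call the next input letter from $\mathcal B(q')\cup\{a\}$ an *event*. Other letters change neither the state nor the matching. The sequence of events up to the completion of $u$ thus determines the successive pairs $(q',a)$, and also the trace of $\mathrm{pre}_u(x)$. If that trace is $\pi$, there are at most $\ell+s$ events.

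For a possible event sequence, multiply the jumps $J_{\mathcal B(q')\cup\{a\},b}$ over its successive events $b$. The product returns $F(x/u)$ if $x$ produces this sequence, and $0$ otherwise. Let $E_Z$ be $\beta$ times the sum of these products over all $u\in U$ and all event sequences with trace $\pi$. Its cost is at most $\beta|U|((m+1)\Lambda_0)^{\ell+s}$. □

We also need small-error approximations of AND. By [6, Thm. 3] and [2], there is an absolute constant $c_0$ such that, for all $n,h\ge1$, some function on $\{0,1\}^n$ of degree at most $c_0\sqrt{nh}$ is everywhere within $2^{-h}$ of AND.

**Theorem 5.2.** *There is a constant $C_0=C_0(m,\lambda)$ such that every language $L$ recognized by an acyclic automaton of depth $d$ has a separator with $\|w\|_*\le C_0^{d+1}$.*

*Proof.* All constants below depend only on $m$ and $\lambda$. Take $\theta,\Lambda$ from Lemma 5.1, fix $i$, and put $n=i+1$.

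A *schedule* is a tuple of words $(\pi_1,\dots,\pi_n)$ whose concatenation $\pi$ is a trace from the initial state $q_0$. It specifies the languages $Z_j=Z(q_0\pi_1\cdots\pi_{j-1},\pi_j)$. For any words $x_1,\dots,x_n$, exactly one schedule has $x_j\in Z_j$ for all $j$, and for this schedule $\chi_L(x_1\cdots x_n)=\chi_L(\pi)$. The number $S$ of schedules is at most $m^{d+1}\binom{i+d}{d}$.

Let $h=\log(2S)$, and let $A$ approximate AND within $2^{-h}$, with degree $t\le c_0\sqrt{nh}$. Put
$$P_i=2\sum_{\text{schedules}}\chi_L(\pi)\,A\bigl([\![x_1\in Z_1]\!],\dots,[\![x_n\in Z_n]\!]\bigr).$$
The errors in the sum total at most $1/2$, so $\chi_L(x_1\cdots x_n)P_i\ge1$. Expand $A$ by (4), using $|A|\le2$. Since $\sum_j|\pi_j|\le d$, Lemma 5.1 gives
$$\mathrm{price}(P_i)\le4S\Lambda^d\sum_{s\le t}\binom ns(4\Lambda)^s.$$
Apply (5) with $1+\delta=2^{\theta/4}$, and then the inequality of arithmetic and geometric means. For a constant $c_1$ we obtain
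$$\log\mathrm{price}(P_i)\le\frac{\theta n}4+O\bigl(\sqrt{nh}+h+d\bigr)\le\frac{\theta n}2+c_1(h+d).$$

Choose a constant $\xi>0$ with $c_1\log(1+\xi)\le\theta/4$. From $\binom{i+d}d\le\xi^{-d}(1+\xi)^{i+d}$ we get $c_1h\le\theta i/4+O(d+1)$. Therefore
$$\log\mathrm{price}(P_i)\le\frac{3\theta i}4+O(d+1).$$
So $\sum_i2^{-\theta i}\,\mathrm{price}(P_i)\le2^{O(d+1)}$, and Thm. 3.1 applies. □

### 5.2 Returning to Finite Support

For a piecewise testable language, we can truncate this separator and repair the resulting errors with a vector of negligible norm. The repair uses dominating weights, as in the decision-list argument of [12].

**Lemma 5.3.** *Let $L$ be piecewise testable. For each polynomial $c$ with nonnegative coefficients, supported on words of length at most $n$, there is a polynomial $\hat c$ such that*
$$\chi_L(x)\,\hat c[x]\ge c[x]\ \text{ for all }x,\qquad\|\hat c\|_\lambda\le(n+2)^{O(1)}\|c\|_\lambda .$$
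*The implied constant depends only on $L$, $m$ and $\lambda$.*

*Proof.* Let membership in $L$ depend only on the subsequences of length at most $k$. Let $s$ be the number of words of length at most $k$, and let $\nu(x)\in[1,s]$ be the number of them that are subsequences of $x$.

For $|v|\le n$, put $B_v=\{u:v\sqsubseteq u,\ |u|\le|v|+ks\}$. Let $\Gamma=(m(n+ks+1)+1)^{ks}+1$. Counting insertions and deletions shows that $|B_v|<\Gamma$, and that each $u$ lies in fewer than $\Gamma$ of the sets $B_v$. Define
$$f_v=\sum_{u\in B_v}\chi_L(u)\,\Gamma^{\nu(u)}\,u,\qquad\hat c=\sum_vc_vf_v.$$

If $v\not\sqsubseteq x$, then $f_v[x]=0$. Suppose $v\sqsubseteq x$. Keep in $x$ one occurrence of $v$ and one occurrence of each subsequence of length at most $k$. This gives a word $u\in B_v$ with $u\sqsubseteq x$ and $\nu(u)=\nu(x)$. Every $u\sqsubseteq x$ with $\nu(u)=\nu(x)$ has the same short subsequences as $x$, and so the same label. Hence
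$$\chi_L(x)f_v[x]\ge\Gamma^{\nu(x)}-(\Gamma-1)\Gamma^{\nu(x)-1}\ge1.$$
This proves the first claim. For the second, Cauchy–Schwarz gives
$$\|\hat c\|_\lambda^2\le\Gamma^{2s+1}\sum_vc_v^2\sum_{u\in B_v}\lambda^{-|u|}\le\Gamma^{2s+2}\lambda^{-ks}\|c\|_\lambda^2.\qquad\square$$

**Lemma 5.4.** *If $L$ is piecewise testable, every separator $w$ for $L$ with $\|w\|_*<\infty$ is a $\|\cdot\|_\lambda$-limit of finitely supported separators.*

*Proof.* Let $j$ be large, and let $w'$ be the restriction of $w$ to words of length at most $j^3$. Define the nonnegative polynomial
$$c=E^j+\sum_{|v|\le j}|w_v|\sum_{v=v'v''}v'E^jv''+\sum_{j<|v|\le j^3}|w_v|\,v.$$
For large $j$ it is supported on words of length at most $j^3$. In the middle sum, the terms with $|v|=i$ and a fixed value of $|v'|$ form a series of $\|\cdot\|_*$-norm $\kappa^i\|w^{(i)}\|\,\|E^j\|_*$. Consequently
$$\|c\|_\lambda\le2^{-j}+(j+1)2^{-j}\|w\|_*+(\kappa\sqrt\lambda)^{-j}\|w\|_*.$$
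This decays exponentially in $j$. So the polynomial $\hat c$ of Lemma 5.3 has norm tending to $0$, and $w'+\hat c\to w$. We now examine the scores of $w'+\hat c$. Put $R_j=(j+1)(jR+1)$.

*Case 1: $r(x)\ge R_j$.* An occurrence in $x$ of a word $v$ with $|v|\le j$ leaves at most $j+1$ gaps. One of these gaps, say $y$, has at least $jR$ runs. For the corresponding factorization $v=v'v''$, Lemma 2.2 gives $(v'E^jv'')[x]\ge E^j[y]\ge1$. Also $E^j[x]\ge1$. Thus
$$c[x]\ge1+\sum_{v\sqsubseteq x,\ |v|\le j^3}|w_v|\ge1+|w'[x]|,$$
and so $\chi_L(x)(w'+\hat c)[x]\ge1$.

*Case 2: $r(x)<R_j$.* Every subsequence of $x$ has fewer than $R_j$ runs, so at most $(m(n+1))^{R_j}$ of them have length $n$. For $n>j^3$ we have $R_j\le4Rn^{2/3}$. By Cauchy–Schwarz,
$$|w[x]-w'[x]|\le\delta_j:=\|w\|_*\sum_{n>j^3}\kappa^{-n}\,(m(n+1))^{2Rn^{2/3}}.$$
This is the tail of a convergent series, so $\delta_j\to0$. Since $\chi_L(x)\hat c[x]\ge0$, we get $\chi_L(x)(w'+\hat c)[x]\ge1-\delta_j$.

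For large $j$, the vectors $(w'+\hat c)/(1-\delta_j)$ are therefore finitely supported separators, and they converge to $w$. □

### 5.3 The Optimal Margin

**Theorem 5.5.** *Let $m\ge2$ and $1/2<\lambda\le1$.*

*(i) There is a constant $C=C(m,\lambda)$ such that every piecewise testable language whose minimal automaton has $n$ states has a finitely supported separator of margin at least $C^{-n}$.*

*(ii) For every $n\ge2$, some such language $L$ has $\rho_\lambda(L)\le(4m-3)^{-(n-1)/2}$.*

*Proof.* The minimal automaton is acyclic of depth at most $n-1$, so (i) follows from Thm. 5.2 and Lemma 5.4, with $C=2C_0$.

For (ii), put $d=n-1$ and $L=\{x:|x|<d,\ d-|x|\text{ is odd}\}$. This language is finite, hence piecewise testable, and its minimal automaton has $n$ states. If $|u|=d$, then $u_I\in L$ iff $|I|$ is odd. So for a separator $w$, every term in Lemma 2.1 is at most $-1$, and $|w_u|\ge2^{r(u)}$. It follows that
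$$\|w\|_\lambda^2\ge\sum_{|u|=d}4^{r(u)}=4m(4m-3)^{d-1}\ge(4m-3)^d.\qquad\square$$

*Remark 5.6.* The proof of Thm. 4.3 in [10] places exponentially growing weights on the labels of simple paths of the minimal automaton, and might seem to give (i) directly. However, those features do not always suffice. For the piecewise testable language $\mathsf{ab}^*\cup\mathsf{ba}^*$, the path labels are $\varepsilon,\mathsf a,\mathsf b,\mathsf{aa},\mathsf{bb}$. The member $\mathsf{abb}$ and the non-member $\mathsf{bab}$ contain exactly the same ones, so no choice of weights on them works. The statement of that theorem is unaffected: it is proved in [11, 12], and again by Lemma 5.3 with $c=1$.

## 6 Conclusion

The subsequence kernel is confined to piecewise testable languages only when its hyperplanes are required to have finite support. Under the finite-norm condition, which is the one that governs the margin of an SVM, it separates every star-free language. This remains true for every discount above $1/2$ and fails at $1/2$. For piecewise testable languages, finite support is compatible with the optimal margin $2^{-\Theta(n)}$.

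These margins refer to the unnormalized embedding. Since $K_\lambda(x,x)$ can grow exponentially with $|x|$, they do not by themselves give polynomial-time PAC learning.

## 7 Future Work

Thm. 4.4 concerns a language together with its inverse morphic images. It leaves open which individual regular languages have positive margin over a given alphabet, and whether this is decidable. We have also not optimized the dependence of $C$ on the alphabet size in Thm. 5.5. Finally, one would like the optimal margin of a star-free language in terms of its automaton or its monoid. Quantitative results on the monoid product problem, such as those of Lee and Santha [14], are a natural input to Thm. 3.1 for this purpose.

## References

[1] S. Aaronson, D. Grier and L. Schaeffer. "A quantum query complexity trichotomy for regular languages." FOCS, 2019. arXiv:1812.04219

[2] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. "Quantum lower bounds by polynomials." Journal of the ACM 48(4):778–797, 2001

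[3] J. Bergh and J. Löfström. Interpolation Spaces: An Introduction. Springer, 1976

[4] A. Björner. "The Möbius function of subword order." In Invariant Theory and Tableaux, Springer, 1990

[5] A. Björner and C. Reutenauer. "Rationality of the Möbius function of subword order." Theoretical Computer Science 98:53–63, 1992

[6] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. "Bounds for small-error and zero-error quantum algorithms." FOCS, 1999. arXiv:cs/9904019

[7] C. Cortes, L. Kontorovich and M. Mohri. "Learning languages with rational kernels." COLT, 2007

[8] K. Hayashi and H. Kamigaito. "From formal language theory to statistical learning: finite observability of subregular languages." arXiv:2509.22598, 2025

[9] A. Klivans and R. Servedio. "Toward attribute efficient learning of decision lists and parities." Journal of Machine Learning Research 7:587–602, 2006

[10] L. Kontorovich. "Learning linearly separable languages." Technical report CMU-CALD-04-105, Carnegie Mellon University, 2004

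[11] L. Kontorovich, C. Cortes and M. Mohri. "Learning linearly separable languages." ALT, 2006

[12] L. Kontorovich, C. Cortes and M. Mohri. "Kernel methods for learning languages." Theoretical Computer Science 405:223–236, 2008

[13] L. Kontorovich and B. Nadler. "Universal kernel-based learning with applications to regular languages." Journal of Machine Learning Research 10:1095–1129, 2009

[14] T. Lee and M. Santha. "The quantum query complexity of the semigroup product problem." arXiv:2609.39974, 2026

[15] H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini and C. Watkins. "Text classification using string kernels." Journal of Machine Learning Research 2:419–444, 2002

[16] J.-É. Pin. Varieties of Formal Languages. Plenum, 1986

[17] M.-P. Schützenberger. "On finite monoids having only trivial subgroups." Information and Control 8(2):190–194, 1965

[18] I. Simon. "Piecewise testable events." In Automata Theory and Formal Languages, Lecture Notes in Computer Science 33:214–222, 1975
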